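# Minimal Representations of Primal-Dual Semidefinite Programs: Their Number and the Hardness of Choosing One

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Semidefinite Programming, Minimal Representation, Facial Reduction, Duality Gap, Sperner Property, Hardness of Approximation.

**AMS subject classifications:** 90C22, 90C46, 06A07, 68Q17

## Abstract

A semidefinite program, SDP, that fails Slater's condition can be regularized by passing to a minimal representation of its cone and constraints. So can its dual. We determine how much the result depends on the order in which primal and dual regularization steps are taken, assuming that both programs are feasible.

When each step uses a certificate of maximum rank, the largest possible number of outcomes for matrices of order $n$ is $\Theta(2^n/n^{3/2})$. The largest possible number of distinct optimal values among the outcomes has the same order. The upper bound comes from an exchange inequality that makes the outcomes monotone on a lattice of Young diagrams. The lower bound is an explicit SDP whose certificates are all unique up to scaling.

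For arbitrary certificates, the better of the two standard strategies, primal first or dual first, removes at least half as many matrix rows as the best order. We show that improving this fraction by any positive constant is NP-hard. For each fixed $\epsilon>0$, so is approximating the least number of steps within a factor $n^{1-\epsilon}$. Both hardness results hold for data in $\{0,\pm1\}$, with a zero duality gap, and with certificates that can be found by Gaussian elimination.

## 1 Introduction

We study the regularization of the pair of semidefinite programs

$$v_P:=\sup_y\{\langle b,y\rangle:\ \mathcal A^*y\preceq c\},\tag{$\mathbb P$}$$

$$v_D:=\inf_x\{\langle c,x\rangle:\ \mathcal Ax=b,\ x\succeq0\},\tag{$\mathbb D$}$$

where $\mathcal A$ is a linear map on the space $\mathbb S^n$ of symmetric matrices of order $n$. Both programs are assumed feasible throughout.

Tunçel and Wolkowicz [17] regularize $(\mathbb P)$ through a *minimal representation*: the cone is replaced by its minimal face, and the constraint subspace by its minimal subspace. Their procedure [17, Sect. 3.2] moves in steps, each driven by a certificate that Slater's condition fails. They observe that the same can be done for $(\mathbb D)$, and they propose such regularization as a preprocessor. Primal-dual algorithms need strict feasibility on both sides, so a preprocessor has two kinds of steps and must choose an order for them.

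For linear programs, LP, the choice is immaterial. We show that for SDP, with certificates of maximum rank, it produces $\Theta(2^n/n^{3/2})$ different regular pairs, and different optimal values, in the worst case. We then ask how much a good order can gain over regularizing one side completely before the other. It can asymptotically double the number of rows removed, and no more. It can also reduce the number of steps from $n/2$ to four. However, it is NP-hard to guarantee any fixed part of the first gain, or to approximate the least number of steps within $n^{1-\epsilon}$.

### 1.1 Background and Motivation

Facial reduction is due to Borwein and Wolkowicz [1]. The version that reduces the cone and the subspace together is developed in [17, 2]. Lourenço, Muramatsu and Tsuchiya [7] regularize one program completely and then the other, which gives Slater's condition on both sides and preserves the value of the first program. This is the closest earlier work, and it is the benchmark in Section 4. Permenter, Friberg and Andersen [10] obtain certificates for either side from a self-dual embedding. Values strictly inside a duality gap are known to arise from perturbations of the data [15]. Here the data are never perturbed.

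When only one side is reduced, certificates of maximum rank give a shortest sequence of steps, whose length is the singularity degree [14, 6]. Hu [5] proved that finding a *longest* one-sided sequence is NP-hard. We show that with two sides, finding a *shortest* sequence is hard, even approximately. We know of no earlier bounds on the number of two-sided outcomes or on the complexity of selecting one.

Our examples use three familiar devices. The first is a chain of equations that forces a large singularity degree, as in [14, 16, 9]. The second is an off-diagonal entry that constrains the primal but is invisible to the dual, as in Ramana's example of a duality gap [11]. The third encodes a subset sum as the second coefficient of a polynomial with prescribed roots, as is done in coding theory, e.g., [18]. The upper bound uses theorems of Stanley [13] and of Sárközy and Szemerédi [12].

### 1.2 Outline

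Section 2 defines the steps and proves the factor two guarantee, Proposition 2.4. Section 3 counts the outcomes; see Theorems 3.4 and 3.5. Section 4 shows that every nonnegative monotone assignment of values occurs, Theorem 4.2, and proves the hardness results, Theorem 4.3. Section 5 concludes.

## 2 Notation and Preliminary Results

We use the trace inner product and put $t(n):=n(n+1)/2$ and $[n]:=\{1,\dots,n\}$. The range and nullspace of a matrix are $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$, and $E_{ii}:=e_ie_i^T$. Juxtaposition of matrices always means their product.

For a subspace $U\subseteq\mathbb R^n$, let $\pi_U$ be the orthogonal projector onto $U$, and let $\mathbb S(U)$ be the space of symmetric matrices with range in $U$. The *compression* of $s$ to $U$ is $s_U:=\pi_Us\pi_U$. For $\mathcal G\subseteq\mathbb S^n\times\mathbb R$, put $\mathcal G_U:=\{(s_U,\omega):(s,\omega)\in\mathcal G\}$. We use two standard facts about $s,x\succeq0$:

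$$\langle s,x\rangle=0\iff sx=0,\qquad\mathcal R(s_U)=\pi_U\mathcal R(s).$$

### 2.1 Subspace Form and States

We use the subspace form of [17, Sect. 2.1.1], with the objective value carried as an extra coordinate.

**Definition 2.1** A *state* is a triple $\Sigma=(X,Y,\mathcal G)$. Here $X,Y$ are orthogonal subspaces of $\mathbb R^n$, $U:=(X\oplus Y)^\perp$, and $\mathcal G$ is an affine subset of $\mathbb S(U)\times\mathbb R$. With

$$\mathcal G^\circ:=\{(x,\tau)\in\mathbb S(U)\times\mathbb R:\ \omega+\langle s,x\rangle=\tau\ \text{ for all }(s,\omega)\in\mathcal G\},$$

we require both of the following programs to be feasible:

$$v_P(\Sigma):=\sup\{\omega:(s,\omega)\in\mathcal G,\ s\succeq0\},\qquad v_D(\Sigma):=\inf\{\tau:(x,\tau)\in\mathcal G^\circ,\ x\succeq0\}.$$

The *size* of $\Sigma$ is $\dim U$, and $n-\dim U$ is the number of *rows removed*.

The subspaces $X$ and $Y$ will record what primal and dual steps have removed. The initial state $\Sigma_0$ has $X=Y=\{0\}$ and $\mathcal G=\{(c-\mathcal A^*y,\langle b,y\rangle)\}$, with $y$ unrestricted. Its programs are $(\mathbb P)$ and $(\mathbb D)$.

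Conversely, parametrizing $\mathcal G$ puts the programs of any state in the form $(\mathbb P)$, $(\mathbb D)$ on $U$, up to a constant in the objective. Since $\mathcal G^\circ\neq\emptyset$, the coordinate $\omega$ is an affine function of $s$ on $\mathcal G$. Hence

$$0\le\dim\mathcal G\le t(\dim U).\tag{2.1}$$

### 2.2 Primal and Dual Regularization Steps

A *primal certificate* of $\Sigma$ is a nonzero $x\succeq0$ in $\mathbb S(U)$ with $\langle s,x\rangle=0$ for all $(s,\omega)\in\mathcal G$. A *dual certificate* is a nonzero $d\succeq0$ with $(d,0)\in\mathcal G-\mathcal G$. By the theorems of the alternative [17, Lemma 3.14, Cor. 3.15], the primal (resp. dual) program has a feasible point that is positive definite on $U$ if and only if there is no primal (resp. dual) certificate.

**Definition 2.2** The *primal step* with certificate $x$ and the *dual step* with certificate $d$ produce, respectively,

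$$\Sigma^+=\big(X\oplus\mathcal R(x),\ Y,\ \{(s,\omega)\in\mathcal G:sx=0\}\big),\qquad \Sigma^+=\big(X,\ Y\oplus\mathcal R(d),\ \mathcal G_{U\cap\mathcal N(d)}\big).$$

A step is *maximal* if its certificate has maximum rank among those of its kind. A *run* is a sequence of steps from $\Sigma_0$ to a state with no certificate, called its *outcome*. A run is *maximal* if all its steps are.

We write $U^+$ and $\mathcal G^+$ for the data of $\Sigma^+$. A dual step gives $(\mathcal G^+)^\circ=\{(x,\tau)\in\mathcal G^\circ:xd=0\}$, so it is the primal step applied to the dual program.

For diagonal certificates the steps are simple. A primal step sets the rows of the current slack matrix in the support of the certificate equal to zero, and then deletes these rows and columns. A dual step deletes the rows and columns in the support and imposes no equation.

**Lemma 2.3** *A primal step preserves the primal feasible set, and a dual step preserves the dual feasible set. For either step, if $(\bar s,\omega)$ and $(\bar x,\tau)$ are feasible for $\Sigma$, then $(\bar s_{U^+},\omega)$ and $(\bar x_{U^+},\tau)$ are feasible for $\Sigma^+$. Thus $\Sigma^+$ is a state, and*

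$$v_P(\Sigma)\le v_P(\Sigma^+)\le v_D(\Sigma^+)\le v_D(\Sigma).$$

**Proof.** In a primal step, every feasible $\bar s$ has $\langle\bar s,x\rangle=0$, so $\bar sx=0$ and $\bar s$ is retained. Also $\langle s,\bar x_{U^+}\rangle=\langle s,\bar x\rangle$ for $s\in\mathbb S(U^+)$, so $(\bar x_{U^+},\tau)\in(\mathcal G^+)^\circ$.

In a dual step, every feasible $\bar x$ has $\langle d,\bar x\rangle=0$, so $\bar xd=0$ and $\bar x$ is retained. Also $(\bar s_{U^+},\omega)\in\mathcal G^+$ by definition.

Compression preserves semidefiniteness, and the middle inequality is weak duality. ■

Each step lowers the size, so a run has at most $n$ steps. An outcome satisfies Slater's condition on both sides, and so both of its programs are in minimal representation. They have a common optimal value in $[v_P,v_D]$, which we call the *value* of the outcome.

### 2.3 Regularizing One Side First

A run is *primal-first* if it takes primal steps for as long as possible before any dual step. *Dual-first* runs are defined similarly. These are the strategies of [7].

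**Proposition 2.4** *A primal-first run has value $v_P$, and a dual-first run has value $v_D$. The better of the two removes at least half as many rows as any run.*

**Proof.** Let $\bar s$ and $\bar x$ be a feasible slack for $(\mathbb P)$ and a feasible point for $(\mathbb D)$, each of maximum rank. Let $\delta_P$ and $\delta_D$ be their nullities. By Lemma 2.3, $\bar s_U$ is feasible in every state of every run. A primal certificate $x$ of such a state therefore satisfies $\langle\bar s,x\rangle=\langle\bar s_U,x\rangle=0$. Hence $X\subseteq\mathcal N(\bar s)$ throughout, and similarly $Y\subseteq\mathcal N(\bar x)$. No run removes more than $\delta_P+\delta_D$ rows.

The initial primal steps of a primal-first run keep the feasible set of $(\mathbb P)$ and end with Slater's condition for it. They therefore remove $\delta_P$ rows and reach a state with a zero duality gap and value $v_P$. Later steps keep this value by Lemma 2.3. In the same way, a dual-first run removes at least $\delta_D$ rows and has value $v_D$. ■

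### 2.4 Words and Antichains

Let $L(p,q)$ be the set of words with $p$ letters $\mathsf P$ and $q$ letters $\mathsf D$. Write $w\le w'$ if $w'$ is obtained from $w$ by repeatedly replacing an adjacent pair $\mathsf{PD}$ by $\mathsf{DP}$. Equivalently, $\lambda(w)\supseteq\lambda(w')$, where

$$\lambda(w):=\{(i,j):\text{ the $j$th $\mathsf P$ of $w$ precedes its $i$th $\mathsf D$}\}.$$

This is the lattice of Young diagrams in a $p\times q$ rectangle. Its *levels* are the sets of words on which the sum of the positions of the letters $\mathsf P$ is constant. Let $W(p,q)$ be the largest size of an antichain. We use two classical results.

**Theorem 2.5 ([13])** *$W(p,q)$ equals the size of a largest level of $L(p,q)$.* ■

**Theorem 2.6 ([12])** *There is a constant $\gamma_0$ such that, for any $k$ distinct positive numbers, at most $\gamma_02^k(k+1)^{-3/2}$ of their subsets have the same sum.* ■

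**Lemma 2.7** *There is a constant $\gamma_1$ such that $\sum_{p+q=\ell}W(p,q)\le\gamma_12^\ell(\ell+1)^{-3/2}$ for all $\ell\ge0$.*

**Proof.** Identify a word with the set $J\subseteq[\ell]$ of positions of its letters $\mathsf P$. By Theorem 2.5, there are numbers $\sigma_0,\dots,\sigma_\ell$ such that the left side counts the sets $J$ whose sum is $\sigma_{|J|}$.

Form the $m:=\lfloor\ell/2\rfloor$ pairs $\{i,\ell+1-i\}$, $i\le m$. Call two sets equivalent if they differ by exchanges within pairs. Suppose that $J$ contains exactly one element from each of $k$ pairs, and zero or two from the others. Then its class consists of $2^k$ sets of the same cardinality. Their sums are a constant plus the subset sums of $k$ distinct positive numbers $\ell+1-2i$. By Theorem 2.6, at most a fraction $\gamma_0(k+1)^{-3/2}$ of the class is counted.

For uniformly random $J$, the number $k$ is binomial with parameters $m$ and $1/2$. Thus

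$$\mathbb E\,(k+1)^{-2}\le2\,\mathbb E\frac1{(k+1)(k+2)}=\frac{2^{1-m}}{(m+1)(m+2)}\sum_{k=0}^m\binom{m+2}{k+2}\le\frac8{(m+1)^2}.$$

Jensen's inequality gives $\mathbb E\,(k+1)^{-3/2}\le8^{3/4}(m+1)^{-3/2}$. Since $m+1\ge(\ell+1)/2$, the result follows. ■

## 3 The Number of Minimal Representations

### 3.1 An Exchange Inequality

The certificates of one kind, together with $0$, form a convex cone. Those of maximum rank therefore have a common range, which contains the range of every other one. So each maximal step has a unique result, denoted by $\Sigma\mathsf P$ or $\Sigma\mathsf D$. If there is no certificate of the required kind, we use the zero matrix and leave $\Sigma$ unchanged. This defines $\Sigma w$ for every word $w$, read from left to right.

Different words may lead to different subspaces $U$, so we need to compare states on different spaces. Define

$$\Sigma\le\Sigma'\quad\text{if}\quad X\supseteq X',\quad Y\subseteq Y',\quad\mathcal G_{U'}\subseteq\mathcal G'.$$

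In that case $v_P(\Sigma)\le v_P(\Sigma')$, and

$$U\subseteq U'\oplus Y',\qquad U'\subseteq U\oplus X.\tag{3.1}$$

The relation is transitive. Indeed, if $\Sigma\le\Sigma'\le\Sigma''$, then (3.1) and $Y'\subseteq Y''$ give $\pi_{U''}\pi_{U'}=\pi_{U''}$ on $U$. Hence $\mathcal G_{U''}=(\mathcal G_{U'})_{U''}\subseteq\mathcal G''$.

**Proposition 3.1**

1. *Every state satisfies $\Sigma\mathsf{PD}\le\Sigma\mathsf{DP}$.*
2. *If $\Sigma\le\Sigma'$, then $\Sigma\mathsf P\le\Sigma'\mathsf P$.*
3. *If $\Sigma\le\Sigma'$, then $\Sigma\mathsf D\le\Sigma'\mathsf D$.*

**Proof.** Let $x,d$ be primal and dual certificates of maximum rank for $\Sigma$, or zero if there are none. Let $x',d'$ be those for $\Sigma'$.

1. Since $(d,0)\in\mathcal G-\mathcal G$, we have $\langle d,x\rangle=0$, and so $dx=0$. The affine set of $\Sigma\mathsf P$ is therefore invariant under translation by $(d,0)$. Every dual certificate of $\Sigma\mathsf P$ is one of $\Sigma$, so $d$ gives the maximal dual step from $\Sigma\mathsf P$.

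   Put $V:=U\cap\mathcal N(d)$. The primal certificates of $\Sigma\mathsf D$ are those of $\Sigma$ that lie in $\mathbb S(V)$, and $x\in\mathbb S(V)$. So $x$ gives the maximal primal step from $\Sigma\mathsf D$.

   Thus $\Sigma\mathsf{PD}$ and $\Sigma\mathsf{DP}$ have the same subspaces. Their affine sets are the compressions to $V\cap\mathcal N(x)$ of, respectively,

   $$\{(s,\omega)\in\mathcal G:sx=0\}\quad\text{and}\quad\{(s,\omega)\in\mathcal G:\pi_Vsx=0\}.\tag{3.2}$$

   The first set is contained in the second.

2. For $(s,\omega)\in\mathcal G$ we have $\langle s,x'_U\rangle=\langle s,x'\rangle=\langle s_{U'},x'\rangle=0$. By maximality of $x$, it follows that $\pi_U\mathcal R(x')\subseteq\mathcal R(x)$. Now (3.1) gives

   $$\mathcal R(x')\subseteq X\oplus\mathcal R(x),$$

   and hence $X'^+\subseteq X^+$.

   Let $(s,\omega)\in\mathcal G^+$. Then $s$ vanishes on $X\oplus\mathcal R(x)$, so $sx'=0$ and $s_{U'}x'=0$. Therefore $(s_{U'},\omega)\in\mathcal G'^+$ and $s_{U'}=s_{U'^+}$, as required.

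3. We have $(d_{U'},0)\in\mathcal G'-\mathcal G'$. By maximality of $d'$, it follows that $\pi_{U'}\mathcal R(d)\subseteq\mathcal R(d')$. Now (3.1) gives

   $$\mathcal R(d)\subseteq Y'\oplus\mathcal R(d'),$$

   and hence $Y^+\subseteq Y'^+$.

   In particular, $\pi_{U'^+}$ vanishes on $\mathcal R(d)$, so $\pi_{U'^+}\pi_{U^+}=\pi_{U'^+}\pi_U$. Therefore

   $$(\mathcal G^+)_{U'^+}=\mathcal G_{U'^+}=(\mathcal G_{U'})_{U'^+}\subseteq\mathcal G'^+.$$ ■

**Corollary 3.2** *If $w\le w'$ in $L(p,q)$, then $\Sigma_0w\le\Sigma_0w'$. In particular, $v_P(\Sigma_0w)\le v_P(\Sigma_0w')$.*

**Proof.** For a single exchange, apply part 1 after the common prefix, and parts 2 and 3 along the common suffix. The general case follows by transitivity. ■

**Remark 3.3** The two sets in (3.2) differ only by the equations $\pi_{\mathcal R(d)}s\pi_{\mathcal R(x)}=0$. These are imposed if the primal step comes first, and are lost otherwise.

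For an LP, written with diagonal data, $x$ and $d$ can be taken diagonal and these equations are vacuous. So $\Sigma_0\mathsf{PD}=\Sigma_0\mathsf{DP}$. By the Goldman–Tucker theorem [4], one maximal step restores Slater's condition on its side, and compression preserves it. Hence all maximal runs of an LP have the same outcome.

### 3.2 The Upper Bound

**Theorem 3.4** *There is a constant $\gamma$ such that, for every feasible pair $(\mathbb P)$, $(\mathbb D)$ of order $n$, the maximal runs have at most $\gamma\,2^n/n^{3/2}$ distinct outcomes.*

**Proof.** For each outcome, fix one maximal run that reaches it, and record its word. Suppose that this word lies in $L(p,q)$, and put $h:=n-p-q$. Each step removes at least one row, so

$$\dim X-p,\qquad\dim Y-q,\qquad\dim U$$

are nonnegative integers with sum $h$. Group the recorded words by $(p,q,\dim X,\dim Y)$. For given $p,q$ there are at most $(h+1)^2$ groups.

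Consider a chain of words within one group. By Corollary 3.2, the subspaces $X$ of their outcomes are nested, and so are the subspaces $Y$. The dimensions agree, so these subspaces are constant along the chain. The outcomes are distinct, so their affine sets $\mathcal G$ are strictly nested. By (2.1), the chain has at most $t(h)+1\le(h+1)^2$ members.

Sort the words of the group by the length of the longest chain in the group that ends at them. This splits the group into at most $(h+1)^2$ antichains. By Lemma 2.7, the total number of outcomes is at most

$$\sum_{h=0}^n(h+1)^4\sum_{p+q=n-h}W(p,q)\le\gamma_1\sum_{h=0}^n\frac{(h+1)^4\,2^{n-h}}{(n-h+1)^{3/2}}\le\frac{\gamma_12^n}{(n+1)^{3/2}}\sum_{h\ge0}\frac{(h+1)^{11/2}}{2^h}.$$

The last inequality uses $n+1\le(h+1)(n-h+1)$. The series converges. ■

### 3.3 A Matching Example

Put

$$C(\xi_1,\xi_2):=\begin{bmatrix}1+\xi_1&\xi_2\\ \xi_2&1-\xi_1\end{bmatrix}.$$

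This matrix is positive semidefinite exactly when $\xi_1^2+\xi_2^2\le1$.

**Theorem 3.5** *For every $n\ge6$ there is a feasible pair $(\mathbb P)$, $(\mathbb D)$ of order $n$, with integer data of bit size polynomial in $n$, such that:*

1. *in every state of every run there is, up to scaling, at most one certificate of each kind, so every run is maximal;*
2. *the outcomes have at least $2^{n-7}/n^{3/2}$ distinct values.*

**Proof.** Put $k:=n-2$ and $r:=n-5$. The sum of a uniformly random subset of $[r]$ has variance at most $r^3/4$. By Chebyshev's inequality, at least three quarters of the subsets have a sum within $r^{3/2}$ of the mean. That interval contains at most $3r^{3/2}$ integers. Hence some integer $g$ is the sum of at least $2^r/(4r^{3/2})$ subsets. By taking complements if necessary, we may assume $g\ge1$.

*The program.* Let $\Gamma:=\{(i,j)\in[k]^2:j-i\ge3\}$. Assign the numbers $1,2,4,\dots$ to its elements as distinct weights $\rho_{ij}$. The variables are $u_1,\dots,u_{k-1}$ and the coefficients of the polynomial $f(\theta)=\sum_{l=0}^gz_l\theta^l$. Put $u_k:=0$, and define $H\in\mathbb S^k$ by

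$$H_{ll}=u_l,\qquad H_{l,l+1}=0,\qquad H_{l-1,l+1}=u_l,\qquad H_{ij}=f(-\rho_{ij})\ \text{ for }(i,j)\in\Gamma.$$

The program $(\mathbb P)$ is

$$\sup\left\{z_g:\ \begin{bmatrix}C(z_g,z_{g-1})&0\\0&H\end{bmatrix}\succeq0\right\}.\tag{3.3}$$

The origin is feasible. The identity $z_g+C_{22}=1$ gives a dual feasible point. Since $g\le t(r)=|\Gamma|$, the data have polynomial bit size.

*The certificates.* We claim that, as long as two rows of $H$ survive, the state has the following form. The rows of $C$ survive, and the surviving rows of $H$ form an interval $i,\dots,j$. The equations imposed so far are $u_l=0$ for $l\ge j$, and $f(-\rho_e)=0$ for $e$ in some set $\lambda\subseteq\Gamma$. This holds initially. Consider such a state, and index certificates by the rows of $H$.

Let $x$ be a primal certificate. At the origin $C=I$ and $H=0$, so $x$ vanishes on the rows of $C$. The variables $u_i,\dots,u_{j-1}$ are free, and their coefficients in $\langle s,x\rangle$ give

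$$x_{ii}=0,\qquad x_{ll}+2x_{l-1,l+1}=0\quad(i<l<j).$$

Since $x\succeq0$, its rows $i,\dots,j-1$ vanish in turn. So $x$ is a multiple of $E_{jj}$, which is a certificate because $u_j=0$.

Let $d$ be a dual certificate. Its block on the rows of $C$ has trace zero, so these rows vanish. Moreover,

$$d_{jj}=0,\qquad d_{ll}=d_{l-1,l+1}\quad(i<l<j),$$

so its rows $j,\dots,i+1$ vanish in turn. Thus $d$ is a multiple of $E_{ii}$. This is a certificate, because the free variable $u_i$ now occurs only in that position.

Suppose that $j-i\ge2$. The dual step deletes row $i$. The primal step deletes row $j$, imposes $u_{j-1}=0$, and adds to $\lambda$ the $j-i-2$ pairs $(l,j)$ with $i\le l\le j-3$. This proves the claim by induction.

When $j=i+1$, the surviving part of $H$ is $\operatorname{Diag}(u_i,0)$. Its two rows are removed by one step of each kind, in either order, with no new equation. The remaining block $C$ admits no certificate, since it equals $I$ at the origin and has constant trace. This proves part 1.

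*The values.* During the first $r$ steps, $j-i-2$ takes the values $r,r-1,\dots,1$, and either step is available each time. For $J\subseteq[r]$, take the primal step exactly when $j-i-2\in J$. Let $\lambda_J$ be the final set $\lambda$. The sizes of its nonempty columns are the elements of $J$. So the sets $\lambda_J$ are distinct, and $|\lambda_J|$ is the sum of $J$.

If this sum is $g$, the equations say precisely that

$$f(\theta)=z_g\prod_{e\in\lambda_J}(\theta+\rho_e).$$

Then $z_{g-1}=\rho(J)z_g$, where $\rho(J):=\sum_{e\in\lambda_J}\rho_e$, and the value of the outcome is $(1+\rho(J)^2)^{-1/2}$. Distinct sets of powers of two have distinct sums. We obtain at least $2^r/(4r^{3/2})\ge2^{n-7}/n^{3/2}$ distinct values. ■

**Corollary 3.6** *Over feasible pairs of order $n$, the largest number of outcomes of maximal runs and the largest number of their distinct values are both $\Theta(2^n/n^{3/2})$.* ■

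If the objective in (3.3) is replaced by zero, the runs are unchanged and the lines $z_{g-1}=\rho(J)z_g$ remain distinct. So this many outcomes also occur with a zero duality gap.

**Example 3.7** Maximality cannot be dropped from Theorem 3.4. Maximize $\xi_1$ subject to

$$C(\xi_1,\xi_2)\oplus\begin{bmatrix}u&\xi_1&\xi_2\\ \xi_1&0&0\\ \xi_2&0&0\end{bmatrix}\succeq0.$$

With $a=(0,0,0,-\sin\theta,\cos\theta)^T$, the primal certificate $aa^T$ imposes $\xi_2\cos\theta=\xi_1\sin\theta$. A dual step then deletes the row of $u$, and a primal step deletes the remaining zero row. The outcome has value $|\cos\theta|$, so there are infinitely many outcomes. ■

## 4 Choosing a Minimal Representation

### 4.1 A Family with Forced Certificates

Our remaining examples come from one construction. Its ingredients are:

- integers $r,\kappa\ge1$ and $M\ge0$;
- a space $Z$ of variables $z$, and a linear map $B$ from $Z$ to the symmetric matrices of trace zero of some order;
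- linear maps $\phi_{ij}:Z\to\mathbb R^\kappa$ for $i,j\in[r]$;
- when $M\ge1$, linear forms $\alpha,\beta$ on $Z$ such that $B(z)=0$ implies $\alpha(z)=0$.

The rows of the slack matrix are of three types. There is a *core* block, equal to $I+B(z)$, whose first row we label $0$. There are single rows $R_1,\dots,R_{r+M}$. Finally, there are blocks $Q_1,\dots,Q_{r+M}$, where $Q_i$ has $\kappa$ rows if $i\le r$ and one row otherwise. The rows with index greater than $r$ form the *$R$-tail* and the *$Q$-tail*.

Apart from the core and symmetric counterparts, the only nonzero entries are

$$\begin{aligned}
s[Q_i,Q_i]&=(1+u_i)I,&\qquad s[Q_{i-1},0]&=u_i\mathbf 1\quad(i\ge2),\\
s[R_j,R_j]&=a_j\quad(j\ne r+1),&s[R_{j-1},0]&=a_j\quad(j\ge2),\\
s[R_{r+1},R_{r+1}]&=a_{r+1}+\alpha(z),&s[Q_i,R_j]&=\phi_{ij}(z)\quad(i,j\le r).
\end{aligned}\tag{4.1}$$

Here $\mathbf 1$ is the vector of ones, $a_1:=0$ and $u_{r+1}:=\beta(z)$. The other $a_j$ and $u_i$ are independent variables. Terms with index $r+1$ are absent if $M=0$.

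The objective is $\langle B_0,B(z)\rangle$ for a fixed matrix $B_0$. The origin is primal feasible. For large $\mu$, the matrix that equals $\mu I-B_0$ on the core and zero elsewhere is dual feasible. For $w\in L(r,r)$, put

$$Z_w:=\{z\in Z:\phi_{ij}(z)=0\text{ for all }(i,j)\in\lambda(w)\}.$$

**Lemma 4.1** *Every run for (4.1) is maximal. It removes $R_1,\dots,R_r$ in turn by primal steps and $Q_1,\dots,Q_r$ in turn by dual steps. These $2r$ steps spell a word $w\in L(r,r)$, and every word occurs. The run restricts $z$ to $Z_w$ and keeps the core. If $M\ge1$, then:*

1. *the $R$-tail is removed if and only if $\alpha$ vanishes on $Z_w$;*
2. *the $Q$-tail is removed if and only if some $z\in Z_w$ has $B(z)=0$ and $\beta(z)\ne0$.*

*A tail that is removed takes $M$ steps. Otherwise all of its rows survive.*

**Proof.** Suppose inductively that exactly $Q_1,\dots,Q_{i-1}$ and $R_1,\dots,R_{j-1}$ have been removed. Suppose also that the equations imposed are $a_l=0$ for $l\le j$, together with $\phi_{i'j'}(z)=0$ whenever $R_{j'}$ was removed while $Q_{i'}$ was present.

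At the origin, the slack is the identity on the core and the blocks $Q_l$, and is zero elsewhere. So a primal certificate is supported on the rows $R_l$, $l\ge j$. The slack is diagonal on these rows, and for $l>j$ the free variable $a_l$ occurs there only in position $(R_l,R_l)$. Hence the certificate is supported on $R_j$. Such a certificate exists if and only if $R_j$ exists and its diagonal entry vanishes identically. The vanishing is automatic unless $j=r+1$, where it means that $\alpha$ vanishes on the admissible $z$. The step imposes the equations required for the induction, and no others.

Now consider a change in the variables that produces a dual certificate. Its core block has trace zero, so $B(z)=0$, $\alpha(z)=0$, and row $0$ vanishes. Hence $a_l=0$ for $l>j$ and $u_l=0$ for $l>i$. All diagonal entries outside $Q_i$ are then zero, so the certificate is a multiple of the identity on $Q_i$.

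If $Q_i$ exists and $i\neq r+1$, this matrix is a certificate, since the free variable $u_i$ now occurs only there. If $i=r+1$, all entries $\phi_{i'j'}$ have been deleted. The matrix is then a certificate exactly when some admissible $z$ has $B(z)=0$ and $\beta(z)\ne0$.

Once either $R_r$ or $Q_r$ has been removed, no further equation on $z$ is imposed. Both tests are therefore made on the final space $Z_w$. ■

### 4.2 Prescribing the Values

We first show that, on $L(r,r)$, the values obey no general inequality beyond those implied by Corollary 3.2.

**Theorem 4.2** *Let $\psi:L(r,r)\to[0,\infty)$ be order preserving. Then there is a feasible pair, of order depending on $r$, whose runs are all maximal and spell exactly the words of $L(r,r)$, and for which the run $w$ has value $\psi(w)$.*

**Proof.** Take $M=0$, one variable $z_w$ for each $w\in L(r,r)$, and $\kappa=|L(r,r)|$. Let the $w$th coordinate of $\phi_{ij}(z)$ be $z_w$ if $(i,j)\notin\lambda(w)$, and zero otherwise. Then $Z_{w'}$ is the coordinate subspace indexed by the words $w$ with $\lambda(w')\subseteq\lambda(w)$, i.e., with $w\le w'$.

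Let $B(z)$ be the diagonal matrix of all signed sums $\sum_w\pm z_w$. It has trace zero, and $I+B(z)\succeq0$ means $\sum_w|z_w|\le1$. Since $B$ is injective, $\sum_w\psi(w)z_w$ is an admissible objective. By Lemma 4.1, the run $w'$ has value $\max_{w\le w'}\psi(w)=\psi(w')$. ■

### 4.3 The Factor Two Cannot Be Improved

**Theorem 4.3** *Fix $0<\epsilon<1/2$. For a feasible pair $(\mathbb P)$, $(\mathbb D)$ of order $n$, each of the following tasks is NP-hard.*

1. *Distinguish the case that some outcome has size $2$ from the case that every outcome has size at least $n/2-n^\epsilon$.*
2. *Distinguish the case that some run has at most $n^\epsilon$ steps from the case that every run has at least $n/2-n^\epsilon$ steps.*

*This holds for pairs with data in $\{0,\pm1\}$ and $v_P=v_D$, for which every run is maximal and all certificates can be computed in polynomial time.*

**Proof.** We reduce from SET SPLITTING, which is NP-complete [8], [3, Problem SP4]. An instance is a nonempty family $\mathcal S$ of subsets of $[r]$, each with at least two elements. The question is whether some $T\subseteq[r]$ *splits* $\mathcal S$, i.e., meets every member and contains none.

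We use two disjoint groups of variables for $z$. The first has a variable $\eta_S$ for each $S\in\mathcal S$, and we put $\eta:=\sum_S\eta_S$. The second has a variable $\zeta$ and, for each $S$, linear forms $\zeta_{S,i}$, $i\in S$, with

$$\sum_{i\in S}\zeta_{S,i}=\zeta.$$

For each $S$, all but one of these forms are new variables, and the last is defined by this equation.

Put $\kappa:=2|\mathcal S|$. Let $\phi_{ii}$ list the forms $\eta_S$ and $\zeta_{S,i}$ for the members $S$ that contain $i$, padded with zeros. Let $\phi_{ij}=0$ for $i\neq j$.

For $w\in L(r,r)$, put $T:=\{i:(i,i)\in\lambda(w)\}$. Every $T\subseteq[r]$ occurs: concatenate $r$ two-letter words, using $\mathsf{PD}$ in place $i$ if $i\in T$ and $\mathsf{DP}$ otherwise. The space $Z_w$ is defined by $\eta_S=\zeta_{S,i}=0$ for all $S\in\mathcal S$ and $i\in S\cap T$. Therefore

$$\begin{aligned}
\eta\text{ vanishes on }Z_w&\iff T\text{ meets every member of }\mathcal S,\\
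\zeta\text{ vanishes on }Z_w&\iff T\text{ contains a member of }\mathcal S.
\end{aligned}\tag{4.2}$$

We take $\{\alpha,\beta\}=\{\eta,\zeta\}$, $B(z)=\operatorname{Diag}(\alpha(z),-\alpha(z))$, and the zero objective. Then $v_P=v_D=0$, and the data lie in $\{0,\pm1\}$. No equation defining $Z_w$ involves both groups of variables. So, by Lemma 4.1, the $R$-tail is removed exactly when $\alpha$ vanishes on $Z_w$, and the $Q$-tail is removed exactly when $\beta$ does not. The proof of that lemma lists all certificates, and its two tests need only Gaussian elimination.

Let $n_1:=2+r(\kappa+1)$ be the number of rows outside the tails, and put $M:=n_1^{\lceil1/\epsilon\rceil}$. Then $n=n_1+2M$ is polynomial in the size of the instance, and

$$2r\le n_1\le n^\epsilon,\qquad M\ge n/2-n^\epsilon.$$

1. Take $(\alpha,\beta)=(\eta,\zeta)$. By (4.2), both tails are removed if and only if $T$ splits $\mathcal S$. In that case only the core remains, and the outcome has size $2$. Otherwise it has size at least $M+2$.

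2. Take $(\alpha,\beta)=(\zeta,\eta)$. By (4.2), neither tail is removed if and only if $T$ splits $\mathcal S$. In that case the run has $2r$ steps. Otherwise it has at least $2r+M$ steps. ■

**Corollary 4.4** *Fix $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every feasible pair, a run that removes at least a fraction $1/2+\epsilon$ of the largest possible number of rows. Nor does any find a run whose length is within a factor $n^{1-\epsilon}$ of the shortest. Both statements remain true if maximal certificates are supplied free of charge in every state reached from the input.*

**Proof.** Apply Theorem 4.3 with a sufficiently small exponent. For large $n$, such an algorithm would distinguish the two cases in part 1 or part 2. On these instances the certificates can be supplied in polynomial time. ■

Given the certificates, Proposition 2.4 achieves the fraction $1/2$ with two runs. So $1/2$ is the exact threshold.

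**Example 4.5** Take $r=2$, $\mathcal S=\{\{1,2\}\}$ and any $M\ge1$, so that $n=2M+8$. The primal-first run has $T=\{1,2\}$, and the dual-first run has $T=\emptyset$. A run that begins with $\mathsf{PDDP}$ has $T=\{1\}$, which splits $\mathcal S$.

With $(\alpha,\beta)=(\eta,\zeta)$, both standard runs end at size $n/2-2$, while the mixed run ends at size $2$. With $(\alpha,\beta)=(\zeta,\eta)$, both standard runs take $n/2$ steps, while the mixed run takes four. ■

**Remark 4.6** The zero objective is only a convenience. One may append, as a diagonal block with its own variables, any pair that satisfies Slater's condition on both sides. Its strictly feasible points force every certificate to vanish on the new block. The runs are then unchanged, and every outcome has the optimal value of the appended pair.

## 5 Conclusion

We have considered the regularization of [17], applied to both members of a feasible primal-dual pair of SDPs. With maximal steps, the outcome is monotone in the order of the steps, and the worst-case number of outcomes and of values is $\Theta(2^n/n^{3/2})$.

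Regularizing one side first preserves the optimal value of that side, and the better choice of side removes at least half of the rows that any run can remove. A mixed order can do much better, even without a duality gap. However, unless $\mathrm P=\mathrm{NP}$, no efficient rule for choosing the order guarantees a larger constant fraction.

We have not determined whether the largest number of outcomes, divided by $2^n/n^{3/2}$, has a limit.
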